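# Failure and Global Convergence of the EM Algorithm for Mixtures of Two Linear Regressions with an Intercept

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EM algorithm converges from a random start for a symmetric mixture of two Gaussians, and for a symmetric mixture of two linear regressions through the origin. We ask what happens when the regression has an intercept, so that the model contains both cases. At every signal-to-noise ratio, fitting an intercept to data that has none creates a spurious local maximum. Started from a fixed nonzero intercept and a random slope in $\mathbb R^d$, EM converges to that maximum with probability $1-e^{-\Omega(d)}$. Started from a zero intercept, EM converges globally, whatever the true intercept, provided the true slope is nonzero. We locate the sharp threshold between these behaviors at an initial intercept of order $1/\sqrt{\log d}$. At this scale, EM recovers every nonzero parameter in $O(\log d)$ iterations from $\tilde O(d)$ samples.

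## 1 Introduction

Global convergence of the expectation-maximization (EM) algorithm is known in two basic settings. One is the symmetric two-component Gaussian mixture model (GMM) (Xu et al., 2016; Daskalakis et al., 2017). The other is symmetric two-component mixed linear regression (MLR) with centered Gaussian covariates (Kwon et al., 2019). Kwon et al. stress that the two behave differently, because MLR has saddle points orthogonal to the truth.

A single intercept joins the two models. If the true slope is zero, the response is a Gaussian mixture. If the true intercept is zero, the data are those of Kwon et al. Regressions are almost always fitted with an intercept, and one might expect the guarantees for the two extreme cases to carry over.

They do not. On the data of Kwon et al., EM can settle on two parallel hyperplanes in place of the two crossing ones, and in high dimension it almost always does so. On Gaussian mixture data, an isotropic random start needs order $d$ iterations. We prove both facts and show that a suitable initial intercept removes both problems.

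### 1.1 Basic Setup and the EM Algorithm

We observe
$$y_i=z_i\,(a^*+\langle b^*,x_i\rangle)+e_i,\qquad i=1,\dots,n,\tag{1}$$
where $x_i\sim\mathcal N(0,I_d)$, $e_i\sim\mathcal N(0,1)$ and the uniform signs $z_i$ are independent. The noise variance is known and has been scaled to one. Write $\beta=(a,b)$ and $\bar x=(1,x)$, and assume $\beta^*\ne0$. The EM update is
$$\tilde\beta'=\Big(\frac1n\sum_i\bar x_i\bar x_i^\top\Big)^{-1}\frac1n\sum_i\tanh\big(y_i\langle\beta,\bar x_i\rangle\big)\,y_i\bar x_i.\tag{2}$$
In a *random start with ratio $\tau$*, the slope $b_0$ is uniform on the sphere of a fixed radius $R_0$, and $a_0=\tau R_0$.

### 1.2 Related Work and Main Contributions

Balakrishnan et al. (2017) and Klusowski et al. (2019) proved local convergence of EM for MLR. The global result of Kwon et al. (2019) was later sharpened to minimax rates (Kwon et al., 2021, 2024). Chandrasekher et al. (2023) gave sharp predictions for alternating minimization, and Luo and Hashemi (2024, 2025) analyzed EM with unknown mixing weights. These results assume centered Gaussian covariates and no intercept. Luo and Hashemi (2026) allow general covariates, but their global convergence theorem concerns a high-noise score matching objective.

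EM is known to fail for Gaussian mixtures with more components (Jin et al., 2016; Zhang et al., 2026) or with fixed unequal weights (Xu et al., 2018). Its sensitivity to starting values when fitting lines is also familiar in practice. We know of no global analysis of model (1).

**Main Contributions.**

1. When the true intercept is zero or small, the likelihood has spurious local maxima at every signal-to-noise ratio (SNR). A random start with constant $\tau$ reaches one with probability $1-e^{-\Omega(d)}$ (Theorems 1 and 2).
2. From a zero intercept, EM converges globally for every true intercept and every nonzero true slope (Theorem 3).
3. There is a sharp threshold at $\tau^2=c_*/\log d$. The choice $\tau^2=1/\log d$ succeeds in $O(\log d)$ steps for every $\beta^*$, also with finite samples (Theorems 4 and 5).

We borrow several tools. The reduction to a few coordinates follows Klusowski et al. (2019) and Kwon et al. (2019). Sign-change arguments are classical (Karlin, 1968), as is the representation of $\operatorname{sech}^2$ as a Gaussian scale mixture (Andrews and Mallows, 1974). The slow escape from a degenerate saddle resembles the effect of the information exponent in Ben Arous et al. (2021).

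### 1.3 A Roadmap and Proof Outline

- **A neutral direction.** Suppose $a^*=0$ or $b^*=0$. At the orthogonal saddle, the intercept is neutral to first order and unstable to third order. When $a^*=0$, this direction leads to the spurious maximum.
- **An invariant triangle.** With an intercept, the iterates leave $\operatorname{span}(\beta_0,\beta^*)$, so the decreasing-angle argument no longer applies. We replace it with a triangle that has $\beta^*$ as a vertex, is preserved by EM, and contains no spurious maximum.
- **A race.** When $a^*=0$, the slope leaves the saddle in order $\log d$ steps and the intercept in order $\tau^{-2}$ steps. Whichever leaves first decides the limit.

**Paper Organization.** Section 2 describes the population update. Section 3 states the population results, and Section 4 treats finite samples. Proofs are in the appendices.

## 2 The Population EM Update

### 2.1 Basic Notation

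Let $\eta=\|b^*\|$. We may assume that $a^*\ge0$ and that $b^*$ points along the first coordinate axis. Let $p$ be the first coordinate of $b$, and let $r$ be the norm of the remaining coordinates. If $\eta=0$, we instead set $p=0$ and $r=\|b\|$. Write $\mathbf v=(a,p)$ and $\mathbf v^*=(a^*,\eta)$.

With $x_1,g,e$ independent standard Gaussian scalars, put
$$U=a^*+\eta x_1,\qquad Y=U+e,\qquad u=a+px_1+rg.$$
A prime on an iterate denotes the next population iterate. Constants may depend on $a^*,\eta,R_0$, but never on $d$.

### 2.2 An Explicit Expression for the Update

Up to a constant, the population log-likelihood is $L(\beta)=G(\beta)-\|\beta\|^2/2$, where $G(\beta)=\mathbb E\log\cosh(uY)$. The population update is $\beta'=\nabla G(\beta)$. Define the one-dimensional GMM update
$$M(u,q)=\mathbb E_e\big[(q+e)\tanh(u(q+e))\big],$$
and denote its partial derivatives by $M_u$ and $M_q$.

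**Lemma 1.** *In every dimension, population EM acts on $(a,p,r)$ by*
$$a'=\mathbb E\,M(u,U),\qquad p'=\mathbb E[x_1M(u,U)],\qquad r'=r\,\mathbb E\,M_u(u,U).\tag{3}$$

### 2.3 Structural Properties

Call a fixed point with $r=0$ *attracting* if the Jacobian of (3) there has norm less than one. Such a point is a strict local maximum of $L$.

**Lemma 2.**

1. *An orbit of (3) that stays in a closed set with finitely many fixed points converges to one of them.*
2. *The axis $\mathbf v=0$ is invariant, and on it $r'=f(r):=\mathbb E[gY\tanh(rgY)]$. The map $f$ has a unique positive fixed point $\bar r$. This point attracts every $r>0$, and $\theta:=f'(\bar r)\in(0,1)$.*
3. *The points $\pm\beta^*$ are attracting.*
4. *Let $\mathcal K$ be a compact subset of the basin of an attracting point. There are $\epsilon_0,C>0$ and $\varrho<1$ with the following property. If a sequence starts within $\epsilon_0$ of $\mathcal K$ and follows (3) up to an error $\epsilon\le\epsilon_0$ per step, then its $k$th term is within $C(\varrho^k+\epsilon)$ of that point.*

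Without an intercept, $\pm\beta^*$ are the only local maxima (Kwon et al., 2019). With an intercept there are others.

**Theorem 1 (Spurious Maxima).** *Let $a^*=0$ and $\eta>0$. The equation $a=\mathbb E[Y\tanh(aY)]$ has a unique positive root $\bar a$, and the points $\pm(\bar a,0)$ are attracting. Population EM converges to $(\operatorname{sign}(a_0)\,\bar a,0)$ whenever $a_0\ne0$ and $b_0\perp b^*$.*

## 3 Main Results on the Population EM

### 3.1 Failure from a Nonzero Intercept

In high dimension a random slope is nearly orthogonal to $b^*$, so the failure in Theorem 1 is the typical outcome.

**Theorem 2 (Failure).** *Fix $\eta,R_0,\tau>0$. There are $\epsilon,c>0$, depending only on these three numbers, such that the following holds for all $d$ and all $|a^*|\le\epsilon$. With probability at least $1-2e^{-cd}$, population EM from a random start with ratio $\tau$ converges to a strict local maximum at distance more than $\eta$ from $\pm\beta^*$.*

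In particular, exponentially many independent restarts can all fail.

### 3.2 Global Convergence from a Zero Intercept

**Theorem 3 (Global Convergence).** *Let $d\ge1$ and $b^*\neq0$, and let $a^*$ be arbitrary. If*
$$a_0=0\qquad\text{and}\qquad 0<|\langle b_0,b^*\rangle|\le\|\beta^*\|^2,$$
*then population EM converges to $\operatorname{sign}\langle b_0,b^*\rangle\,\beta^*$.*

Only the initial intercept is zero; EM updates it freely. For a random slope, the condition holds almost surely if $R_0^2\le\|\beta^*\|^2=\mathbb Ey^2-1$. For any other fixed $R_0$, it holds with probability $1-e^{-\Omega(d)}$.

The main case is $a^*,\eta>0$. Here we use the triangle
$$\Delta=\big\{(a,p):\ a\ge0,\ \ a^*p\ge\eta a,\ \ a^*a+\eta p\le\|\beta^*\|^2\big\},$$
whose vertices are $0$, $\mathbf v^*$ and $(0,\|\beta^*\|^2/\eta)$.

**Lemma 3 (Invariance).** *Let $a^*,\eta>0$. If $\mathbf v\in\Delta$, then $\mathbf v'\in\Delta$ for every $r\ge0$.*

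**Lemma 4 (Fixed Points).** *Let $a^*,\eta>0$. The only fixed point of (3) with $\mathbf v\in\Delta\setminus\{0\}$ is $\beta^*$.*

### 3.3 The Critical Initial Intercept

If $b^*=0$, an intercept that starts at zero stays at zero. A start that works for every $\beta^*$ therefore needs $\tau>0$. We now determine how small $\tau$ should be.

Put $\gamma=(1-\theta)/3$. When $a^*=0$, also put
$$\lambda=1+\frac{\eta^2}{1+\eta^2}(1+\theta),\qquad c_*=\frac{\log\lambda}{\gamma}.$$
For a small fixed $\epsilon>0$, let $T_\epsilon$ be the first time the iterate is within $\epsilon$ of $\pm\beta^*$.

**Theorem 4 (Sharp Threshold).** *Fix $a^*,\eta,R_0$, and run population EM from a random start with ratio $\tau=\tau_d>0$, where $\tau\to0$. The following hold with probability tending to one as $d\to\infty$.*

*(a) Let $a^*=0$. Then $c_*>3/2$, and:*

- *If $\limsup\tau^2\log d<c_*$, EM converges to $\pm\beta^*$, with $T_\epsilon=(1+o(1))\dfrac{\log d}{2\log\lambda}$.*
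- *If $\liminf\tau^2\log d>c_*$, EM converges to the spurious maximum $(\bar a,0)$.*

*(b) Let $\eta=0$. Then EM converges to $\beta^*$, with $T_\epsilon=(1+o(1))/(2\gamma\tau^2)$.*

*(c) Let $a^*,\eta>0$ and $\tau\sqrt d\to\infty$. Then EM converges to $\beta^*$, with $T_\epsilon=O(\log(1/\tau))$.*

An isotropic start in $\mathbb R^{d+1}$ has $\tau\asymp d^{-1/2}$, so in case (b) it needs order $d$ iterations. Combining the three cases gives the following.

**Corollary 1.** *With $\tau=1/\sqrt{\log d}$ and any fixed $(a^*,\eta)\ne(0,0)$, population EM converges to $\pm\beta^*$ with $T_\epsilon=O(\log d)$, with probability tending to one.*

No other scale $\tau\to0$ has this property. If $\tau^2\log d\to\infty$, EM fails in case (a). If $\tau^2\log d\to0$, it needs more than order $\log d$ steps in case (b).

## 4 Finite Sample Analysis

**Theorem 5 (Finite-Sample EM).** *Fix $a^*,\eta,R_0$, and let $d\to\infty$ with $d\log^3d\le n\le e^d$. The following hold with probability tending to one.*

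*(a) Let $\tau^2=c/\log d$ for a fixed $c>0$, with $c\ne c_*$ if $a^*=0$. Run (2) with $n$ fresh samples per step for $\lceil C\log n\rceil$ steps, where $C$ is a large constant. The output is within $O(\sqrt{d/n})$ of the limit named in Theorem 4. For $c=1$, this limit is always $\pm\beta^*$.*

*(b) In the setting of Theorem 2, run (2) repeatedly on a single sample of size $n$. After a bounded number of steps, all iterates are at distance more than $\eta$ from $\pm\beta^*$.*

### 4.1 Analysis of One Step

**Lemma 5.** *Fix $\beta$ and let $n\ge Cd$. With probability at least $1-Ce^{-cd}$,*
$$\|\tilde\beta'-\beta'\|\le C\sqrt{d/n}.$$
*For $1\le\zeta\le cn$, with probability at least $1-Ce^{-\zeta}$,*
$$\|\tilde{\mathbf v}'-\mathbf v'\|\le C\sqrt{\zeta/n}.$$

The second bound has no $d/n$ term, so we do not need the Easy-EM phase of Kwon et al. (2019). Chandrasekher et al. (2023) prove bounds of this type for centered designs.

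### 4.2 Discussion

Update (2) is equivariant under affine changes of the covariates. The results therefore cover $x\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, once the start is expressed in standardized coordinates. A zero intercept then means that the two initial hyperplanes cross at the mean of the covariates.

Theorems 4 and 5 hold at every fixed SNR, but we do not track how their constants depend on it. We also do not know whether the upper bound on $|\langle b_0,b^*\rangle|$ in Theorem 3 is needed.

## 5 Conclusion

An intercept breaks the global convergence of EM for two-component MLR, and a small initial intercept restores it. Two questions remain open: exactly which pairs $(a^*,\eta)$ admit spurious maxima, and what changes when the variance and the weights are also estimated.

## Appendix A. Proofs for the Population EM Update

We use Lemmas 8–11 throughout. They are proved in Appendix D, independently of the other results.

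### A.1 Proofs of Lemmas 1 and 2

Since $y\tanh(uy)$ is even in $y$, we may replace $y$ by $Y$. Thus $\beta'=\mathbb E[\bar x\,M(u,U)]$. The components of $b'$ orthogonal to both $b$ and $b^*$ vanish by independence. Stein's lemma gives $\mathbb E[gM]=r\,\mathbb EM_u$. This proves Lemma 1.

The map (3) is $\nabla G$ for $d=2$. Its Jacobian is
$$\mathbb E\big[M_u(u,U)\,(1,x_1,g)(1,x_1,g)^\top\big],$$
which is bounded and positive definite. We now prove the four parts of Lemma 2.

(1) We have $\|\beta'\|^2\le\mathbb EY^2$. Convexity of $G$ gives $L(\beta')\ge L(\beta)+\frac12\|\beta'-\beta\|^2$. So an orbit is bounded and its increments tend to zero. Its limit set is therefore connected and consists of fixed points.

(2) If $\mathbf v=0$, then $\mathbf v'=0$ by the symmetry $g\mapsto-g$. The function $f$ is bounded, increasing and strictly concave on $[0,\infty)$, with $f(0)=0$ and $f'(0)=\mathbb EY^2>1$. The claims follow.

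(3) By Lemma 9(b), $M_u(U,U)<1$ almost surely.

(4) The map is a contraction on a ball around the fixed point. By compactness, a fixed number of steps carries $\mathcal K$ into the ball of half that radius. The map is Lipschitz, so for small $\epsilon_0$ the perturbed sequence also enters the ball and then stays in it. The contraction gives the bound. ∎

### A.2 The Decoupled Dynamics

**Lemma 6.** *Suppose $\eta=0$, or $a^*=p=0$. Then $p'=0$. Every orbit with $a_0>0$ converges to $(\bar a,0)$, where $\bar a$ is the unique positive root of $a=\mathbb E[Y\tanh(aY)]$. Moreover, $t=a/r$ satisfies*
$$t'=t+\gamma(r)t^3+O(t^5)\tag{4}$$
*locally uniformly in $r>0$, where $\gamma(\cdot)$ is smooth and $\gamma(\bar r)=\gamma$.*

*Proof.* When $a^*=p=0$, the symmetry $(x_1,e)\mapsto-(x_1,e)$ gives $p'=0$. In both cases $u$ is independent of $Y$. Let $P(a,r)=\mathbb E[Y\tanh(Y(a+rg))]$, so that $a'=P$ and $r'=rP_a$.

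The derivative $P_a$ is positive, even in $a$, and strictly decreasing in $|a|$. Since $P$ is bounded and $P_a(0,0)>1$, the root $\bar a$ exists and is unique. Also $P>aP_a$ for $a>0$, so $t'>t$ whenever $a,r>0$.

The only fixed points with $a,r\ge0$ are thus $(a,r)=(0,0)$, $(0,\bar r)$ and $(\bar a,0)$. An orbit with $a_0>0$ cannot converge to the second, because $t$ increases. It cannot converge to the first, because $a'>aP_a>a$ nearby. Lemma 2(1) gives convergence to the third.

Taylor expansion of $t'=P/(rP_a)$ gives (4), with $\gamma(r)=-r^2P_{aaa}(0,r)/(3P_a(0,r))$. By Stein's lemma,
$$r^2P_{aaa}(0,r)=\mathbb E[(g^2-1)Y^2\operatorname{sech}^2(rgY)]=f'(r)-P_a(0,r).$$
Finally, $P_a(0,\bar r)=1$. ∎

When $\eta=0$, Lemma 9(a) shows that $\bar a=a^*$.

### A.3 Proof of Theorem 1

By Lemma 6 and the oddness of the EM map, it remains to show that $(\bar a,0)$ is attracting. Write $Y=\sqrt{1+\eta^2}\,h$ with $h$ standard Gaussian, and let $m_k=\mathbb E[h^k\operatorname{sech}^2(\bar aY)]$.

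Stein's lemma turns the fixed point equation into $m_0=1/(1+\eta^2)$. Hence $\mathbb E[x_1^2\mid h]=m_0+(1-m_0)h^2$. By symmetry the Jacobian is diagonal, with entries
$$\frac{m_2}{m_0},\qquad m_2+(1-m_0)\frac{m_4}{m_0},\qquad\frac{m_2}{m_0}.$$
We have $m_2<m_0$, because $\operatorname{sech}^2(\bar aY)$ decreases in $|h|$.

Next, the ratio $\tanh^2w/(w^2\operatorname{sech}^2w)=(\sinh w/w)^2$ increases in $|w|$. So the mean of $h^2$ is larger under the weight $\tanh^2(\bar aY)$ than under the weight $h^2\operatorname{sech}^2(\bar aY)$. That is,
$$\frac{1-m_2}{1-m_0}>\frac{m_4}{m_2}>\frac{m_4}{m_0}.$$
The middle entry is therefore also less than one. ∎

## Appendix B. Proofs for the Main Results on Population EM

### B.1 Proof of Theorem 2

For $a^*=0$, the point $(\tau R_0,0,R_0)$ lies in the basin of $(\bar a,0,0)$ by Theorem 1. The actual start is within $2|p_0|$ of this point, and $\mathbb P(|p_0|>s)\le2e^{-ds^2/2R_0^2}$.

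Moving $a^*$ away from zero changes the map and its Jacobian by $O(|a^*|)$. For small $|a^*|$, the map is therefore still a contraction of a small ball around $(\bar a,0,0)$. The orbit enters this ball by Lemma 2(4).

The limit is the unique fixed point in the ball. It has $r=0$, since that plane is invariant, and it is attracting. Its distance from $\pm\beta^*$ tends to $\sqrt{\bar a^2+\eta^2}>\eta$ as $a^*\to0$. ∎

### B.2 Proof of Lemma 3

Let $\ell=\mathbb EU^2/a^*$ and $\mathbf v^\perp=(-\eta,a^*)$. Then
$$\langle\mathbf v^*,(1,x_1)\rangle=U,\qquad\langle\mathbf v^\perp,(1,x_1)\rangle=\frac{a^*}{\eta}(U-\ell).$$
For $\mathbf v\in\Delta$ we can therefore write
$$u=\alpha U+\kappa(U-\ell)+rg,\qquad0\le\alpha\le1,\quad\kappa\ge0.$$
We check the three inequalities that define $\Delta$. Each time, $M_u>0$ reduces the claim to a boundary case.

*First inequality.* The value $a'$ increases with $a$, so take $a=0$. Then $u$ is symmetric. Given $u$, the variable $Y$ is Gaussian with constant variance and mean $a^*+cu$, for some $c\ge0$. For $u>0$, the law of $|Y|$ given $u$ is thus stochastically larger than its law given $-u$. Hence $a'=\mathbb E[|Y|\tanh(u|Y|)]\ge0$.

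*Second inequality.* We need $\mathbb E[(U-\ell)M(u,U)]\ge0$. The left side increases with $\kappa$. At $\kappa=0$ it equals $\mathbb E[U(U-\ell)H(U)]$, where $H(q)=\mathbb E\,M(\alpha q+rg,q)/q$. The function $H$ is even, and it is nondecreasing in $|q|$ by Lemma 10. Lemma 8 gives the claim.

*Third inequality.* We need $\mathbb E[UM(u,U)]\le\mathbb EU^2$. The left side increases with $\alpha$. At $\alpha=1$, the claim is Lemma 11. ∎

### B.3 Proof of Lemma 4

Consider a fixed point with $\mathbf v\in\Delta\setminus\{0\}$. Then $p>0$. Given $u$, we have $Y\sim\mathcal N(\delta+\kappa u,s^2)$, where now
$$\kappa=\frac{p\eta}{\|b\|^2}>0,\qquad\delta=a^*-\kappa a,\qquad s^2=1+\frac{\eta^2r^2}{\|b\|^2}.$$
The inequality $\eta a\le a^*p$ gives $\delta\ge0$.

Let $M^s(u,q)=sM(su,q/s)$, which is the mean of $Y\tanh(uY)$ for $Y\sim\mathcal N(q,s^2)$. Put $D(u)=M^s(u,\delta+\kappa u)-u$. The equations $a'=a$ and $\langle\beta,\beta'\rangle=\|\beta\|^2$ say that
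$$\mathbb E\,D(u)=\mathbb E[uD(u)]=0.\tag{5}$$
For $u>0$, define
$$D_+(u)=D(u),\qquad D_-(u)=-D(-u)=M^s(u,\kappa u-\delta)-u.$$
By Lemma 9(a), $D_-\le D_+$, strictly if $\delta>0$.

The density of $u$ is proportional to $e^{hu}\phi(u)$, where $\phi$ is a centered Gaussian density and $h=a/\|b\|^2$. If $a=0$, then $\delta>0$ and so $\mathbb ED>0$, contradicting (5). Hence $h>0$.

For $u>0$, Lemma 9(c) gives
$$M^s(u,q)\ge sM(u/s,q/s)\ge u+c(u)(q-u),\tag{6}$$
with $c(u)>0$. The first inequality is strict if $s>1$.

*Case I: $\kappa\ge1$.* By (6), $D_\pm\ge c(u)\big((\kappa-1)u\pm\delta\big)$. Hence
$$e^{hu}D_++e^{-hu}D_-\ge2c(u)\big[(\kappa-1)u\cosh hu+\delta\sinh hu\big]\ge0.$$
Integrating against $u\phi(u)$ shows that $\mathbb E[uD]>0$ unless $s=1$, $\kappa=1$ and $\delta=0$. These three equalities mean that $\beta=\beta^*$.

*Case II: $\kappa<1$.* We first show that $D_+$ changes sign at most once. Suppose $D_+(u_1)\le0$, and put $\kappa_1=\kappa+\delta/u_1$. By (6), $\kappa_1\le1$. With $q=\kappa_1u/s$ and $\alpha=s^2/\kappa_1\ge1$, we have
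$$M^s(u,\kappa_1u)/u=\kappa_1M(\alpha q,q)/q,$$
which is nonincreasing in $u$ by Lemma 9(a,b). So for $u>u_1$,
$$M^s(u,\delta+\kappa u)\le M^s(u,\kappa_1u)\le u.$$
The first inequality is strict if $\delta>0$. The second is strict if $\delta=0$, because then $\alpha>1$.

Also $D_+<0$ for large $u$, since $M^s(u,q)\le|q|+s$. Thus there is $u_0\ge0$ such that $D_+>0$ on $(0,u_0)$ and $D_+<0$ on $(u_0,\infty)$.

Put $\omega=u_0/\tanh(hu_0)$, with $\omega=1/h$ if $u_0=0$. Using $D_-\le D_+$,
$$
\begin{aligned}
\mathbb E[(\omega-u)D]&\propto\int_0^\infty\big[(\omega-u)e^{hu}D_+-(\omega+u)e^{-hu}D_-\big]\phi\,du\\
&\ge2\int_0^\infty(\omega\tanh hu-u)\,D_+\cosh(hu)\,\phi\,du.
\end{aligned}
$$
Both $\omega\tanh hu-u$ and $D_+$ have the sign of $u_0-u$. The last integral is therefore positive, contradicting (5). ∎

### B.4 Proof of Theorem 3

Let $J(r)$ be the Jacobian of $\mathbf v\mapsto\mathbf v'$ at $\mathbf v=0$. Then
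$$J(r)=\mathbb E\big[k_r(Y)(1,x_1)(1,x_1)^\top\big],\qquad k_r(y)=\mathbb E_g[y^2\operatorname{sech}^2(rgy)].$$
We have $k_0(y)=y^2$. For $r>0$, Stein's lemma gives $k_r(y)=\mathbb E_g[gy\tanh(rgy)]/r$. So $k_r$ is even and strictly increasing in $|y|$. The same holds for $K_r(q)=\mathbb E\,k_r(q+e)$.

**Lemma 7.** *Let $a^*,\eta>0$ and $\mathcal C=\{(a,p):a\ge0,\ a^*p\ge\eta a\}$. The matrix $J(r)$ has positive entries and maps $\mathcal C\setminus\{0\}$ into the interior of $\mathcal C$. For $r\in\{0,\bar r\}$, its largest eigenvalue exceeds one.*

*Proof.* Pairing $x_1$ with $-x_1$ shows that $J_{12}=\mathbb E[x_1K_r(U)]>0$. By Lemma 8,
$$\langle\mathbf v^\perp,J\mathbf v^*\rangle=\frac{a^*}{\eta}\,\mathbb E[U(U-\ell)K_r(U)]>0.$$
Also $\langle\mathbf v^\perp,J\mathbf v^\perp\rangle>0$. Every point of $\mathcal C$ is a nonnegative combination of $\mathbf v^*$ and $\mathbf v^\perp$, so the cone claim follows.

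The largest eigenvalue exceeds $J_{11}$. This entry equals $\mathbb EY^2$ at $r=0$ and equals $1$ at $r=\bar r$. ∎

We now prove the theorem. If $a^*=0$, then $a_k=0$ for all $k$ by symmetry, and the iteration is EM without an intercept. Kwon et al. (2019) prove that this population iteration converges to $\operatorname{sign}\langle b_0,b^*\rangle\,b^*$ whenever $\langle b_0,b^*\rangle\ne0$.

Now let $a^*>0$. By oddness we may assume $p_0>0$, so that $\mathbf v_0\in\Delta\setminus\{0\}$. Lemma 3 keeps $\mathbf v_k$ in $\Delta$. Strict convexity of $G$ in $\mathbf v$ gives $\langle\mathbf v,\mathbf v'\rangle>0$ for $\mathbf v\ne0$, so $\mathbf v_k$ is never zero.

By Lemmas 2 and 4, the orbit converges to $\beta^*$, or to $(0,0,r_\infty)$ with $r_\infty\in\{0,\bar r\}$. In the second case,
$$\mathbf v_{k+1}=J(r_\infty)\mathbf v_k+o(\|\mathbf v_k\|).$$
Let $\mathbf e$ be the Perron eigenvector of $J(r_\infty)$. Its entries are positive, so $\langle\mathbf e,\mathbf v\rangle\ge c\|\mathbf v\|$ on $\Delta$. By Lemma 7, the positive sequence $\langle\mathbf e,\mathbf v_k\rangle$ is eventually increasing. This contradicts $\mathbf v_k\to0$. ∎

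### B.5 Proof of Theorem 4

**The constants.** Let $a^*=0$ and $\nu=\eta^2/(1+\eta^2)$. With $h$ as in A.3, we have $\mathbb E[x_1^2\mid h]=1+\nu(h^2-1)$. Stein's lemma then gives
$$J_{22}(\bar r)=1+\nu\,\mathbb E[Yk_{\bar r}'(Y)]=1+\nu(1+\theta)=\lambda.$$
This agrees with the Hessian computation of Kwon et al. (2019).

Take $\Omega$ from (8) below, and put $V=(1+2\Omega\bar r^2Y^2)^{-1/2}$. Integrating over $g$ gives $1=\mathbb E[Y^2V]$ and $\theta=\mathbb E[Y^2V^3]$. Jensen's inequality under the weight $Y^2/\mathbb EY^2$ yields $\theta\ge(1-\nu)^2$. Therefore
$$3\gamma\le2\nu-\nu^2\le2\log(1+\nu)<2\log\lambda,$$
which proves $c_*>3/2$.

**Perturbations.** For use in Appendix C, we allow errors during the first $C_0\log d$ steps, where $C_0$ is a large constant. Each step may have an error of at most $\epsilon_d/\sqrt d$ in $\mathbf v$ and at most $\epsilon_d$ in $r$, where $\epsilon_d\log d\to0$. When $\epsilon_d>0$, we assume $\tau^2=c/\log d$. Theorem 4 is the case $\epsilon_d=0$.

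If $\eta>0$, then $\sqrt d\,p_0/R_0$ is asymptotically standard Gaussian. We may thus assume $1/\log d\le\sqrt d\,|p_0|\le\log d$.

Fix a small $\rho>0$, and then a large $K$ with $|f^{\circ K}(R_0)-\bar r|<\rho/2$. Constants in $O(\rho)$ do not depend on $\rho$, and $d$ is taken large after $\rho$ is fixed.

**Parts (a) and (b).** When $a^*=0$, the symmetries of (3) show that $a'$ is odd in $a$ and even in $p$. Likewise $p'$ is odd in $p$ and even in $a$, and $r'$ is even in both. So a small $p$ changes (4) only by a factor $1+O(p^2)$. When $\eta=0$, we have $p\equiv0$.

After $K$ steps, $t_K=(1+o(1))\tau$, $|p_K|\asymp|p_0|$ and $|r_K-\bar r|\le\rho$. Let $k_*$ be the first $k\ge K$ with $\max(t_k,|p_k|)>\rho$. Before this time, $r_{k+1}=f(r_k)+O(\rho^2)$. Since $\theta<1$, the bound $|r_k-\bar r|\le\rho$ persists. Moreover,
$$|p_{k+1}|=(\lambda+O(\rho))|p_k|,\qquad t_{k+1}^{-2}=\big(t_k^{-2}-2\gamma+O(\rho)\big)\big(1+O(p_k^2+\epsilon_d)\big).$$
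The perturbations have been absorbed as relative errors. This uses $|p_k|\ge|p_K|$ and $t_k\ge\tau/2$, which follow by induction together with (7) below.

Since $|p_k|$ grows geometrically, $\sum_{K\le k<k_*}p_k^2=O(\rho^2)$. The terms $\epsilon_d$ sum to $o(1)$. Hence
$$t_k^{-2}=(1+O(\rho))\,\tau^{-2}-(1+O(\rho))\,2\gamma k,\qquad K\le k\le k_*.\tag{7}$$

*Below the threshold in (a).* The growth of $|p_k|$ gives $k_*\le(1+O(\rho))\log d/(2\log\lambda)$. For small $\rho$, (7) then gives $t_{k_*}=O(\tau)\to0$. So the exit occurs through $p$, and the bound on $k_*$ is attained up to a factor $1+O(\rho)$. The exit point is within $o(1)$ of the compact set
$$\{a=0,\ \ \rho\le|p|\le2\lambda\rho,\ \ |r-\bar r|\le\rho\}.$$
By Theorem 3, this set lies in the basins of $\pm\beta^*$.

*Above the threshold in (a).* The left side of (7) is positive, so $k_*\le(1+O(\rho))/(2\gamma\tau^2)$. For small $\rho$,
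$$\log|p_{k_*}|\le-\Big(\frac12+o(1)\Big)\log d+(1+O(\rho))\frac{c_*}{2\tau^2}\to-\infty.$$
The exit point is thus within $o(1)$ of the compact set
$$\{p=0,\ \ \rho\le t\le2\rho,\ \ |r-\bar r|\le\rho\}.$$
By Theorem 1, this set lies in the basin of $(\bar a,0)$.

*Part (b).* Here (7) gives $k_*=(1+O(\rho))/(2\gamma\tau^2)$. The exit point lies in the last compact set, which is now in the basin of $\beta^*$ by Lemma 6.

In each case Lemma 2(4) identifies the limit. When the limit is $\pm\beta^*$, it also gives $T_\epsilon=k_*+O_\rho(1)$. Letting $\rho\to0$ gives the stated times.

**Part (c).** Here $p_0/a_0\to0$ in probability. So $\mathbf v_K/a_0$ tends to
$$J(f^{\circ(K-1)}(R_0))\cdots J(R_0)\,(1,0)^\top.$$
By Lemma 7, the Perron vector $\mathbf e$ of $J(\bar r)$ is interior to $\mathcal C$. Hence some power of $J(\bar r)$ maps every nonzero nonnegative vector into that interior. The factors above are positive matrices tending to $J(\bar r)$, so $\mathbf v_K\in\mathcal C$ once $K$ is large enough.

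From then on, while $\|\mathbf v_k\|\le\rho$, we have $|r_k-\bar r|\le\rho$ as before, because $r'$ is even in $\mathbf v$. Also
$$\mathbf v_{k+1}=J(\bar r)\mathbf v_k+O(\rho)\|\mathbf v_k\|.$$
For small $\rho$, Lemma 7 shows that $\mathbf v_k$ stays in $\mathcal C$ and that $\langle\mathbf e,\mathbf v_k\rangle$ grows geometrically. After $O(\log(1/\tau))$ steps, the orbit reaches the compact set
$$\{\mathbf v\in\Delta,\ \ \|\mathbf v\|\ge\rho,\ \ |r-\bar r|\le\rho\}.$$
The proof in B.4 applies to every start with $\mathbf v\in\Delta\setminus\{0\}$, so this set lies in the basin of $\beta^*$. Lemma 2(4) finishes the proof. ∎

## Appendix C. Proofs for Finite-Sample EM

### C.1 Proof of Lemma 5

Let $\xi_i=y_i\tanh(y_i\langle\beta,\bar x_i\rangle)-\langle\beta',\bar x_i\rangle$. These variables are sub-Gaussian uniformly in $\beta$, and $\mathbb E[\xi_i\bar x_i]=0$. The error $\tilde\beta'-\beta'$ is the least squares coefficient of $\xi$ on $\bar x$.

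With probability $1-Ce^{-cd}$, the sample Gram matrix is at least $I/2$. With the same probability, Bernstein's inequality over a net of the sphere gives $\|n^{-1}\sum_i\xi_i\bar x_i\|\le C\sqrt{d/n}$. This proves the first bound.

For the second bound, rotate the design matrix into the form $[A\ Z]$, where $A$ has the columns $(1,x_1,g)$. The matrix $Z$ is standard Gaussian and independent of $(A,\xi)$. By partitioned regression, the first three coordinates of the error are
$$(A^\top\Pi A)^{-1}A^\top\Pi\xi,$$
where $\Pi$ projects onto the orthogonal complement of the columns of $Z$.

The projection $\Pi$ is uniformly distributed and has rank $m=n-d+2\ge n/2$. For fixed $w_1,w_2$, concentration on the sphere and polarization give, with probability $1-Ce^{-\zeta}$,
$$\Big|w_1^\top\Pi w_2-\frac mn\,w_1^\top w_2\Big|\le C\|w_1\|\|w_2\|\sqrt{\zeta/n}.$$
With the same probability, Bernstein's inequality gives $\|\xi\|\le C\sqrt n$, $\|A^\top A-nI\|\le C\sqrt{n\zeta}$ and $\|A^\top\xi\|\le C\sqrt{n\zeta}$. Together these imply $A^\top\Pi A\succeq nI/4$ and $\|A^\top\Pi\xi\|\le C\sqrt{n\zeta}$. ∎

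### C.2 Proof of Theorem 5

(a) Apply Lemma 5 conditionally at each step. There are $O(d)$ steps, so the first bound holds at all of them with probability tending to one. With $\zeta=2\log\log d$, the second bound likewise holds at the first $C_0\log d$ steps.

The iterates thus form a perturbed orbit in the sense of B.5, with $\epsilon_d=C\sqrt{d\log\log d/n}$. Since $n\ge d\log^3d$, we have $\epsilon_d\log d\to0$. By B.5, within $O(\log d)$ steps the orbit comes within $o(1)$ of a compact subset of the stated basin. Now apply Lemma 2(4) with errors $C\sqrt{d/n}$.

(b) The map $\beta\mapsto n^{-1}\sum_i\tanh(y_i\langle\beta,\bar x_i\rangle)y_i\bar x_i$ has Lipschitz constant at most $n^{-1}\sum_iy_i^2\|\bar x_i\|^2$. By Markov's inequality, this is at most $n$ with probability tending to one.

A ball of fixed radius has an $n^{-2}$-net of size $e^{O(d\log n)}$. Bernstein's inequality and a union bound show that the map is uniformly within $C\sqrt{d\log n/n}=o(1)$ of its mean on that ball. The Gram matrix tends to $I$ in operator norm. So (2) is a uniform $o(1)$ perturbation of the population update on a ball that contains all the iterates. Lemma 2(4) now applies as in B.1. ∎

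## Appendix D. Proofs for Auxiliary Results

We use two elementary facts. First, if $V\sim\mathcal N(\mu,s^2)$, then $\mathbb E[\operatorname{sign}V\mid|V|]=\tanh(\mu|V|/s^2)$, and $|V|$ is stochastically increasing in $|\mu|$. Second,
$$\operatorname{sech}^2w=\prod_{k\ge1}\Big(1+\frac{4w^2}{(2k-1)^2\pi^2}\Big)^{-2}=\mathbb E\,e^{-\Omega w^2},\tag{8}$$
where $\Omega$ is a sum of independent gamma variables.

### D.1 A Sign-Change Inequality

**Lemma 8.** *Let $V\sim\mathcal N(\mu,s^2)$ with $\mu,s>0$, and suppose $\mathbb E[V(V-\ell)]=0$. If $H$ is even and nondecreasing on $[0,\infty)$, then $\mathbb E[V(V-\ell)H(V)]\ge0$. The inequality is strict if $H$ is strictly increasing there.*

*Proof.* Given $|V|=v$, the mean of $V(V-\ell)$ is $v^2[1-\ell\tanh(\mu v/s^2)/v]$. The bracket is strictly increasing and the total mean is zero, so the bracket changes sign at one point $v_0$. Replacing $H$ by $H-H(v_0)$ leaves the expectation unchanged and makes the conditional mean nonnegative. ∎

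### D.2 The One-Dimensional Update

**Lemma 9.** *Let $j(q)=M_u(q,q)$.*

*(a) $M$ is odd in $u$ and even in $q$, and $M(q,q)=q$. The derivative $M_u$ is positive and strictly decreasing in $|u|$. For $u>0$, $M$ is strictly increasing in $|q|$.*

*(b) On $q>0$, the ratio $M(\alpha q,q)/q$ is strictly increasing if $0<\alpha<1$ and strictly decreasing if $\alpha>1$. The function $j$ is even and nonincreasing in $|q|$, and $j(q)<1$ for $q\ne0$.*

*(c) For $u>0$ and all $q$, $M(u,q)\ge u+(1-j(u))(q-u)$.*

*(d) If $|q|\le u$, then $M_u+M_q\le1$.*

*Proof.* In this proof $Y\sim\mathcal N(q,1)$.

(a) We have $M(q,q)=\mathbb E[|Y|\tanh(q|Y|)]=\mathbb EY=q$. The other claims follow from $M=\mathbb E[|Y|\tanh(u|Y|)]$ and $M_u=\mathbb E[Y^2\operatorname{sech}^2(uY)]$.

(b) Substitute $B=q|Y|$. Then $M(\alpha q,q)/M(q,q)$ is the mean of $\tanh(\alpha B)/\tanh B$ under the density proportional to $B\sinh B\,e^{-B^2/2q^2}$ on $B>0$. This family increases with $q$ in the likelihood ratio order.

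The logarithmic derivative of $\tanh(\alpha B)/\tanh B$ is
$$\frac1B\Big(\frac{2\alpha B}{\sinh2\alpha B}-\frac{2B}{\sinh2B}\Big),$$
which has the sign of $1-\alpha$. This proves the first claim. As $\alpha\downarrow1$, the decreasing functions $(M(\alpha q,q)/q-1)/(\alpha-1)$ tend to $j(q)$. Strict concavity in $u$ gives $j(q)<M(q,q)/q=1$.

(c) We have $M_q=\mathbb E\,\psi(uY)$, where $\psi(w)=\tanh w+w\operatorname{sech}^2w$ is odd. Since $\psi'(w)=2\operatorname{sech}^2w\,(1-w\tanh w)$, the function $\psi$ rises from $0$ on $(0,\infty)$ and then decreases to $1$.

So for $|c|<1$, the function $\psi-c$ changes sign exactly once, from negative to positive. By the monotone likelihood ratio property, $M_q(u,q_0)=c$ then implies that $M_q(u,q)-c$ has the sign of $q-q_0$.

Differentiating $M(u,u)=u$ gives $M_q(u,u)=1-j(u)\in(0,1)$. Take $q_0=u$ and integrate in $q$.

(d) The proof of (c) and oddness in $q$ show that $|M_q(u,\cdot)|<1$ on $[-u,u]$. So the sign property applies at every $q_0\in[-u,u]$, and $M_q(u,\cdot)$ is increasing on this interval. For $|q|<u$ we obtain
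$$M(u,q)-q=\int_q^uM_u(v,q)\,dv\ge(u-q)M_u(u,q),$$
$$u-M(u,q)=\int_q^uM_q(u,v)\,dv\ge(u-q)M_q(u,q).$$
Adding these gives the claim. The endpoints follow by continuity. ∎

### D.3 Monotonicity under Gaussian Smoothing

**Lemma 10.** *For $0\le\alpha\le1$ and $r\ge0$, let $m(q)=\mathbb E\,M(\alpha q+rg,q)$. Then $m(q)/q$ is nondecreasing on $q>0$.*

*Proof.* By continuity, assume $\alpha,r>0$. Let $Y=q+e$ and $u=\alpha q+rg$. Write $T=\tanh(uY)$ and $S=\operatorname{sech}^2(uY)$. Stein's lemma in $e$ gives
$$m=\mathbb E[qT+uS],\qquad\mathbb E[Y^2S]=\mathbb E[S(1-2uYT+qY)].$$
Since $m'=\mathbb E[\alpha Y^2S+T+uYS]$, it follows that
$$qm'-m=\mathbb E\big[S\{\alpha q(1-2uYT)-u+qY(\alpha q+u)\}\big].\tag{9}$$

We show that the expectation in (9) is nonnegative conditionally on $|Y|=y>0$. Put
$$B=qy,\qquad\mu=\alpha B\le B,\qquad s=ry,\qquad w=uy\sim\mathcal N(\mu,s^2).$$
Let $\langle\cdot\rangle$ denote expectation under the law of $w$ reweighted by $\operatorname{sech}^2w$. Set $\bar w=\langle w\rangle$ and $\bar T=\langle\tanh w\rangle$. Up to a positive factor, the conditional expectation is
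$$Q=\mu\big(1-2\langle w\tanh w\rangle\big)-\bar w+(\mu+\bar w)B\tanh B.$$
Integration by parts gives $\bar w=\mu-2s^2\bar T$. Differentiation in $\mu$ gives $\langle w\tanh w\rangle=\bar w\bar T+s^2\partial_\mu\bar T$. Therefore
$$Q=2s^2\big(\bar T-\mu\,\partial_\mu\bar T\big)+\big[(\mu+\bar w)B\tanh B-2\mu\bar w\bar T\big].$$

*The first term.* By (8), the function $Z(\mu)=\mathbb E\operatorname{sech}^2w$ is a positive mixture of exponentials in $\mu^2$. It is therefore log-convex in $\mu^2$. Since $\partial_\mu Z=-2Z\bar T$, this says that $\bar T/\mu$ is nonincreasing. So the first term is nonnegative.

*The second term.* The density of $w$ is a mixture of uniform densities on intervals $[\mu-h,\mu+h]$. On such an interval, the $\operatorname{sech}^2$-weighted mean of $\tanh w$ is
$$\frac{\tanh(\mu+h)+\tanh(\mu-h)}2=\frac{\sinh2\mu}{\cosh2\mu+\cosh2h}\in[0,\tanh\mu].$$
Hence $0\le\bar T\le\tanh\mu$, and so $\bar w\le\mu$. Pairing $w$ with $-w$ gives $\bar w\ge0$. Thus
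$$(\mu+\bar w)B\tanh B\ge2\bar w\mu\tanh\mu\ge2\mu\bar w\bar T.\qquad∎$$

### D.4 Orthogonal Perturbations of the Truth

**Lemma 11.** *Let $a^*,\eta>0$, $\ell=\mathbb EU^2/a^*$ and $N=\kappa(U-\ell)+rg$, where $\kappa,r\ge0$. Then*
$$\mathbb E[U\,M(U+N,U)]\le\mathbb EU^2.$$

*Proof.* **Step 1: a pointwise bound.** Let $j_0(w)=M(w,0)/w$, which is even, positive and nonincreasing in $|w|$. We claim that
$$q\,\big(M(q+w,q)-q\big)\le qw\,\min\{j(q),j_0(w)\}.\tag{10}$$
Both sides are unchanged when $(q,w)$ changes sign, so let $w>0$. Put
$$F(q)=M(q+w,q)-q=\int_q^{q+w}M_u(v,q)\,dv.$$
By Lemma 9(d), $F$ is nonincreasing on $[-w/2,\infty)$. Also $F(0)=wj_0(w)$. There are three cases.

- If $q\ge0$, then $F(q)\le wj_0(w)$. The integral also gives $F(q)\le wj(q)$.
- If $-w/2\le q<0$, then $F(q)\ge wj_0(w)$.
- If $q<-w/2$, then $|v|\le|q|$ throughout the integral, so $F(q)\ge wj(q)$.

Multiplying by $q$ gives (10) in each case.

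The minimum in (10) is a positive mixture of indicators of centered rectangles. It therefore suffices to show that
$$\mathbb E\big[UN;\ |U|<\rho_1,\ |N|<\rho_2\big]\le0\qquad\text{for all }\rho_1,\rho_2.$$

**Step 2: reduction to one dimension.** Given $U$, the variable $N$ has mean $\nu=\kappa(U-\ell)$. Write $\mathbb E[N;|N|<\rho_2\mid U]=\nu H(\nu)$.

If $r>0$, then $H(\nu)$ is the probability of $(0,\rho_2)$ under the density proportional to $w\sinh(w|\nu|/r^2)e^{-w^2/2r^2}$ on $w>0$. This family increases with $|\nu|$ in the likelihood ratio order. If $r=0$, then $H(\nu)=\mathbf 1\{|\nu|<\rho_2\}$.

In both cases $H$ is nonnegative, even and nonincreasing in $|\nu|$. Decomposing $H$ into indicators, it suffices to show that
$$\mathbb E\big[U(U-\ell);\ |U|<\rho_1,\ |U-\ell|<\rho_3\big]\le0\qquad\text{for all }\rho_1,\rho_3.\tag{11}$$

**Step 3: proof of (11).** With only the first constraint, (11) follows from Lemma 8 with $V=U$. With only the second, it follows from Lemma 8 with $V=\ell-U$. This variable has mean $\eta^2/a^*>0$ and satisfies $V(V-\ell)=U(U-\ell)$.

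The integrand is negative only for $U\in(0,\ell)$. If $\rho_1\ge\ell$, dropping the first constraint can only increase the expectation. If $\rho_3\ge\ell$, the same holds for the second constraint. If both are less than $\ell$, the two constraints force $U\in(0,\ell)$. So (11) holds in every case. ∎
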